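# Is a second moment enough to pin down the risk of kernel ridge regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabannes and Vigogna showed that the expected excess risk of kernel ridge regression matches its population bias-variance formula, from above and from below, up to higher-order terms. Their proof combines Neumann series, operator concentration and two technical assumptions. We give a short proof whose only probabilistic estimate is the variance of an empirical mean. It needs neither assumption, covers every square-integrable target, and yields the sharper error term that they conjectured.

## 1 Introduction

The error of ridge regression is easy to compute if one pretends that the empirical covariance of the features equals its expectation. The resulting formula has two terms, a bias and a variance. To describe a learning curve with it, one must know that it is accurate in both directions for a finite number of samples.

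Such a guarantee is the central result of Cabannes and Vigogna [1, Theorem 4], and it underlies their study of smoothness in high dimension. This paper shows that it can be proved without ever showing that the empirical covariance is close to its expectation in operator norm.

**Related work.** The operator analysis of ridge regression was developed in [2, 3]. Hsu, Kakade and Zhang [4] obtained high-probability upper bounds under bounded leverage, and we borrow their whitening of the features and their centering at the population ridge solution. Mourtada and Rosasco [5] gave a short concentration-free analysis based on exchangeability. It bounds the risk from above only, with larger bias and variance terms than those considered here. Apart from [1], two-sided estimates are known with high probability for finite-rank kernels [6], asymptotically under power-law decay [7], and around finer deterministic equivalents under concentration assumptions on the features [8]. The second-order identity that we use for an inverse is classical. Mourtada [9] exploits it for ordinary least squares, where the linear term also vanishes in expectation.

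**Contributions.** We write the bias and the variance exactly as their population value, plus a centered term, plus a quadratic remainder. A single second-moment bound controls both remainders. This has two consequences.

- We prove Theorem 4 of [1] from scratch, with fewer assumptions and with the error term conjectured there. The proof occupies Appendix A and uses no series, tail bound, operator convexity or density argument. The constant in the lower bound is 2, whatever the kernel.
- We show that the constant in the upper bound has to depend on the kernel. As a complement, we confine this dependence to an exponentially small term. Only this complement uses a concentration inequality.

## 2 The Population Formula

This section fixes the setting and recalls the theorem to be proved.

### 2.1 Setting

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathbb R$ with $\mathbb E[Y^2]<\infty$. Write $L^2$ for the space of functions that are square-integrable under the law of $X$. The target is $f^*(x)=\mathbb E[Y\mid X=x]$, and the excess risk of $f$ is $\mathcal E(f)=\|f-f^*\|_{L^2}^2$.

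**Assumption 1.** The samples $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)$.

**Assumption 2.** The conditional variance $\operatorname{Var}(Y\mid X)=\epsilon^2$ is constant.

Let $\phi$ map $\mathcal X$ to a separable real Hilbert space $\mathcal H$, with $\mathbb E\|\phi(X)\|^2<\infty$. Define $J:\mathcal H\to L^2$ by $J\theta=\langle\phi(\cdot),\theta\rangle$. The model is $\mathcal F=J\mathcal H$, the covariance is $\Sigma=J^*J$, and the kernel integral operator is $K=JJ^*$. The estimator is

$$
f_n=J\theta_n,\qquad \theta_n=\arg\min_{\theta\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(\langle\phi(X_i),\theta\rangle-Y_i\big)^2+\|\theta\|^2. \tag{1}
$$

Regularizing at level $\lambda$ amounts to replacing $\phi$ by $\lambda^{-1/2}\phi$, hence $K$ by $\lambda^{-1}K$. Following [1], we set

$$
\mathcal N_j=\operatorname{tr}\big(K^j(K+1)^{-j}\big),\qquad
\mathcal N_+=\operatorname*{ess\,sup}_x\|(\Sigma+1)^{-1/2}\phi(x)\|^2,\qquad
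\mathcal S=\|(K+1)^{-1}f^*\|^2 .
$$

This expression of $\mathcal N_+$ is the one given in [1, Appendix A.4] and used in the proofs there. We assume $0<\mathcal N_+<\infty$, since the risk bounds are otherwise trivial or vacuous. Finally, let

$$
A_n=\frac{\epsilon^2\mathcal N_2}{n}+\mathcal S,\qquad a_n=\frac{\mathcal N_+}{n},\qquad \kappa=1+\|K\|.
$$

### 2.2 The Known Guarantee

**Theorem 1** (Cabannes and Vigogna [1, Theorem 4]). *Suppose that Assumptions 1 and 2 and the two technical assumptions of [1] hold, and that $f^*$ lies in the closure of $\mathcal F$. Then, for some constant $c$ and all $n$,*

$$
\big|\mathbb E[\mathcal E(f_n)]-A_n\big|\le c\,\mathcal N_1\Big(a_n\frac{\epsilon^2\mathcal N_1}{n}+a_n^{1/2}\mathcal S\Big). \tag{2}
$$

*In addition:*

1. *$\mathcal N_2\le\mathcal N_1\le\mathcal N_+$.*
2. *If $K^p$ is bounded from $L^2$ to $L^\infty$, with $p\in[0,1/2]$, then $\mathcal N_+(\lambda^{-1}K)=O(\lambda^{-2p})$.*
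3. *If $f^*\in K^s(L^2)$, with $s\in[0,1]$, then $\mathcal S(\lambda^{-1}K)=O(\lambda^{2s})$.*

The ranges of $p$ and $s$ are those specified in [1, Appendix A.4]. The technical assumptions limit the effect of non-commutation between the empirical and population covariances. We do not recall them, since we will not use them. Right after the theorem, its authors conjecture that the right-hand side of (2) can be replaced by $O(a_nA_n)$.

## 3 Two-Sided Bounds from Second Moments

This section states our results and then examines their constants.

### 3.1 Main Result

**Theorem 2** (Relative error of the population formula). *Under Assumptions 1 and 2, for every $f^*\in L^2$ and every $n\ge1$,*

$$
(1-2a_n)\,A_n\ \le\ \mathbb E[\mathcal E(f_n)]\ \le\ (1+3\kappa^2a_n)\,A_n. \tag{3}
$$

*Proof sketch (complete proof in Appendix A).* After whitening, the regularized empirical covariance reads $M=1+\Delta$, with $\Delta$ centered. Terms linear in $\Delta$ vanish in expectation, and quadratic ones have relative size $a_n$. The exact remainders also contain $M^{-1}$. In the upper bound, the regularization gives $\|M^{-1}\|\le\kappa$ for every sample. In the lower bound, $M^{-1}$ can be eliminated altogether. ∎

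Inequality (3) has the conjectured form. Since $\mathcal N_2\le\mathcal N_1^2$ and $a_n\le\mathcal N_+^{1/2}a_n^{1/2}$, it implies (2) for all $n$ with

$$
c=3\kappa^2\max\big(1,\ \mathcal N_+^{1/2}/\mathcal N_1\big).
$$

This constant depends neither on $n$, nor on $f^*$, nor on the noise. As soon as $a_n\le\mathcal N_1^2$, one can take $c=3\kappa^2$. The three additional claims of Theorem 1 are proved in Appendix A.5.

### 3.2 Vanishing Regularization

When $\lambda$ decreases with $n$, the factor $\kappa$ grows like $1/\lambda$. This does not affect the lower bound in (3). For the upper bound, the same identities give the following complement.

**Theorem 3** (Absolute constants). *Under Assumptions 1 and 2,*

$$
\mathbb E[\mathcal E(f_n)]\le(1+33a_n)A_n+48\,\mathcal N_1\Big(\frac{\epsilon^2\operatorname{tr}K}{n}+\kappa\|f^*\|^2\Big)e^{-1/(10a_n)}. \tag{4}
$$

*In particular, there is an absolute constant $C$ such that $|\mathbb E[\mathcal E(f_n)]-A_n|\le Ca_nA_n$ whenever $n\ge60\,\mathcal N_+\log(\kappa(1+\mathcal N_1))$.*

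The proof is in Appendix B. Under the interpolation property in Theorem 1, the last condition holds for small $\lambda$ once $n\gtrsim\lambda^{-2p}\log(1/\lambda)$.

### 3.3 Why Does the Kernel Enter the Constant?

Let $X$ be uniform on two points $x_0,x_1$, with $f^*(x_0)=0$ and $f^*(x_1)=1$. Every feature map has $\mathcal N_+\le2$, because $\Sigma\succeq\frac12\phi(x_j)\otimes\phi(x_j)$. We take $\epsilon=0$; the conclusions persist for small noise by continuity.

**The factor $\kappa^2$ in (3).** Take $\phi(x_0)=0$ and $\phi(x_1)=t\in\mathbb R$. Then $\kappa=1+t^2/2$, $\mathcal N_1\le1$ and $\mathcal S=1/(2\kappa^2)$. With probability $2^{-n}$, only $x_0$ is observed and $f_n=0$. Hence

$$
\mathbb E[\mathcal E(f_n)]\ge2^{-n}\kappa^2\mathcal S .
$$

At $n=2$, this forces $c\ge\kappa^2/4-1$ in (2), and likewise for the upper constant in (3). The covariances are scalars here, so the technical assumptions of [1] hold with constant one. Thus $c$ cannot be read as a universal constant in Theorem 1, and the order $\kappa^2$ is optimal for a bound valid at all sample sizes.

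**The factor $\kappa$ in (4).** Take $\phi(x_0)=(t,1)$ and $\phi(x_1)=(1,0)$, so that $f^*\in\mathcal F$ and $\kappa\le2+t^2/2$. If only $x_1$ is observed, then $f_n(x_0)=t/2$. Hence $\mathbb E[\mathcal E(f_n)]\ge2^{-n}t^2/8$, while $\mathcal N_1$, $\mathcal N_+$, $\mathcal S$ and $\|f^*\|$ stay bounded as $t\to\infty$. The factor $\kappa$ therefore cannot be dropped from (4). The explicit bound in [1, Appendix A.3.5] has a remainder of similar shape without this factor, and needs it if its numerical constants are to be absolute.

## 4 Conclusion

Comparing the expected risk of kernel ridge regression with its population formula takes two algebraic identities and the variance of an empirical mean. Operator concentration only serves to make the upper constant uniform over kernels.

**Future work.** Our lower bound is informative for $n>2\mathcal N_+$. It would be useful to replace $\mathcal N_+$ by an average leverage when the features have heavy tails. The ridgeless estimator, which we have not considered, calls for further assumptions on the smallest empirical eigenvalue.

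## Appendix A: Proof of Theorems 1 and 2

### A.1 Whitening and decomposition

Let $Q=(\Sigma+1)^{-1}$ and $P=1-Q$. Whiten the features by setting $z_i=Q^{1/2}\phi(X_i)$ and $Z=JQ^{1/2}$. Then

$$
Z^*Z=\mathbb E[z_i\otimes z_i]=P,\qquad ZZ^*=K(K+1)^{-1},\qquad \mathcal N_j=\operatorname{tr}P^j,\qquad \|z_i\|^2\le\mathcal N_+ .
$$

On the empirical side, define

$$
P_n=\frac1n\sum_i z_i\otimes z_i,\qquad \Delta=P_n-P,\qquad M=Q+P_n=1+\Delta .
$$

For every sample, $M\succeq P_n$ and $M\succeq Q\succeq\kappa^{-1}$.

The normal equations of (1) give $f_n=ZM^{-1}\frac1n\sum_iY_iz_i$. Given the inputs, the variables $Y_i-f^*(X_i)$ are independent and centered, with variance $\epsilon^2$. Therefore

$$
\mathbb E[\mathcal E(f_n)]=\mathbb E[\mathcal B]+\frac{\epsilon^2}{n}\mathbb E[\mathcal V], \tag{5}
$$

where

$$
\mathcal B=\Big\|ZM^{-1}\frac1n\sum_if^*(X_i)z_i-f^*\Big\|^2,\qquad \mathcal V=\operatorname{tr}(PM^{-1}P_nM^{-1}).
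$$

Here is the only estimate that we need. For $h\in L^2$, let

$$
Gh=\frac1n\sum_ih(X_i)z_i-Z^*h .
$$

Since $Z^*h=\mathbb E[h(X_1)z_1]$, this is an average of independent centered vectors, so

$$
\mathbb E[Gh]=0,\qquad \mathbb E\|Gh\|^2\le\frac1n\mathbb E\big[h(X_1)^2\|z_1\|^2\big]\le a_n\|h\|^2. \tag{6}
$$

Note that $GZv=\Delta v$ for $v\in\mathcal H$. Applying (6) along an orthonormal eigenbasis $(v_j)$ of $P$, with eigenvalues $(\pi_j)$, we get

$$
\mathbb E\operatorname{tr}(P\Delta^2)=\sum_j\pi_j\,\mathbb E\|GZv_j\|^2\le a_n\sum_j\pi_j^2=a_n\mathcal N_2. \tag{7}
$$

All traces and expectations below are finite, because $P$ is trace class and $\Delta$ and $M^{-1}$ are uniformly bounded.

### A.2 Controlling the bias

Let $w=Z^*f^*$. The population residual is $r=f^*-Zw=(K+1)^{-1}f^*$, and $\|r\|^2=\mathcal S$. Set $u=M^{-1}Gr$.

**Proposition 1.** $\ -\frac14a_n\mathcal S\ \le\ \mathbb E[\mathcal B]-\mathcal S\ \le\ a_n\mathcal S+2\,\mathbb E\|u\|^2$.

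*Proof.* Let $b=Z^*r=w-Pw=Qw$. From $f^*=Zw+r$, we get

$$
\frac1n\sum_if^*(X_i)z_i=P_nw+b+Gr=M(w+u). \tag{8}
$$

Hence $\mathcal B=\|Zu-r\|^2=\mathcal S-2\langle b,u\rangle+\langle u,Pu\rangle$. Substituting $u=Gr-\Delta u$ in the middle term gives

$$
\mathcal B=\mathcal S-2\langle b,Gr\rangle+R,\qquad R=2\langle\Delta b,u\rangle+\langle u,Pu\rangle .
$$

As $Gr$ is centered, $\mathbb E[\mathcal B]-\mathcal S=\mathbb E[R]$.

For the upper bound, use $R\le\|\Delta b\|^2+2\|u\|^2$. Since $\Delta b=GZZ^*r$ and $0\preceq ZZ^*\preceq1$, inequality (6) gives $\mathbb E\|\Delta b\|^2\le a_n\mathcal S$.

For the lower bound, $P=1-Q\succeq1-M$ yields $\langle u,Pu\rangle\ge\|u\|^2-\langle Gr,u\rangle$. Completing the square,

$$
R\ge\|u\|^2+\langle2\Delta b-Gr,u\rangle\ge-\tfrac14\|G(2ZZ^*-1)r\|^2 .
$$

Since $\|2ZZ^*-1\|\le1$, inequality (6) gives $\mathbb E[R]\ge-a_n\mathcal S/4$. ∎

### A.3 Controlling the variance

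Set $W=\Delta M^{-1}\Delta\succeq0$.

**Proposition 2.** $\ -2a_n\mathcal N_2\ \le\ \mathbb E[\mathcal V]-\mathcal N_2\ \le\ \mathbb E\operatorname{tr}(PW)$.

*Proof.* Let $D=M^{-1}-1$. Then $DM=-\Delta$ and $W=DMD=D+\Delta$, so that

$$
DP_n=DM-DQ=-\Delta P-WQ .
$$

Expanding $M^{-1}=1+D$ in $\mathcal V$, we obtain

$$
\begin{aligned}
\mathcal V&=\operatorname{tr}(PP_n)+2\operatorname{tr}(PDP_n)+\operatorname{tr}(PDP_nD)\\
&=\operatorname{tr}(PP_n)-2\operatorname{tr}(P^2\Delta)-2\operatorname{tr}(PQW)+\operatorname{tr}(PDP_nD).
\end{aligned}
$$

The first term has mean $\mathcal N_2$ and the second is centered. The last lies between $0$ and $\operatorname{tr}(PW)$, because $0\preceq P_n\preceq M$. In view of (7), it remains to check that

$$
0\le\operatorname{tr}(PQW)\le\operatorname{tr}(P\Delta^2). \tag{9}
$$

Since $\Delta$ is compact and self-adjoint, $M$ has an orthonormal eigenbasis $(e_j)$, with eigenvalues $m_j>0$. Let $p_j=\langle e_j,Pe_j\rangle$. Using $\|Pe_j\|\ge p_j$ and then $Q\preceq M$,

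$$
0\le\langle e_j,PQe_j\rangle=p_j-\|Pe_j\|^2\le p_j(1-p_j)=p_j\langle e_j,Qe_j\rangle\le p_jm_j .
$$

Multiply by $(m_j-1)^2/m_j$, which is the eigenvalue of $W$ on $e_j$, and sum over $j$. This gives (9). ∎

### A.4 The risk bound

The lower bound in (3) follows from (5) and Propositions 1 and 2. For the upper bound, $M\succeq\kappa^{-1}$ combined with (6) and (7) gives

$$
\mathbb E\|u\|^2\le\kappa^2a_n\mathcal S,\qquad \mathbb E\operatorname{tr}(PW)\le\kappa\,a_n\mathcal N_2 .
$$

Both $1+2\kappa^2$ and $\kappa$ are at most $3\kappa^2$. This proves Theorem 2, and hence (2). ∎

### A.5 Capacity and source conditions

The three remaining claims of Theorem 1 are standard (see, e.g., [10]). We include their proofs for completeness.

1. Since $0\preceq P\preceq1$, we have $\mathcal N_2=\operatorname{tr}P^2\le\operatorname{tr}P=\mathcal N_1=\mathbb E\|z_1\|^2\le\mathcal N_+$.

2. Suppose that $\|K^pf\|_\infty\le C_p\|f\|$ for all $f\in L^2$. The polar decomposition $J=K^{1/2}U$, with $\|U\|\le1$, gives
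$$
J(\Sigma+\lambda)^{-1/2}=K^p\cdot K^{1/2-p}(K+\lambda)^{-1/2}U .
$$
The second factor has norm at most $\lambda^{-p}$. Thus, for each unit vector $\theta$, we have $|\langle(\Sigma+\lambda)^{-1/2}\phi(x),\theta\rangle|\le C_p\lambda^{-p}$ for almost every $x$. Taking the supremum over a countable dense set of unit vectors yields $\mathcal N_+(\lambda^{-1}K)\le C_p^2\lambda^{-2p}$.

3. Suppose that $f^*=K^sg$. Since $\lambda^{1-s}t^s\le\lambda+t$ for $t\ge0$,
$$
\mathcal S(\lambda^{-1}K)=\|\lambda(K+\lambda)^{-1}K^sg\|^2\le\lambda^{2s}\|g\|^2 .
$$

The proof of Theorem 1 is complete. ∎

## Appendix B: Proof of Theorem 3

We reuse Propositions 1 and 2, but now pay the factor $\kappa$ only on the event $\Omega=\{M\not\succeq1/4\}$.

### B.1 A rare event

For each $i$, the event $\Omega$ is contained in

$$
\Omega_i=\{M-z_i\otimes z_i/n\not\succeq1/4\},
$$

which is independent of $X_i$. These events share the same probability, denoted by $\delta$.

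We use the matrix Bernstein inequality [11, Theorem 7.7.1]. Let $(T_j)$ be finitely many independent centered symmetric matrices with $\lambda_{\max}(T_j)\le L$ and $\sum_j\mathbb E[T_j^2]\preceq\Gamma$, and let $v=\|\Gamma\|$. Then, for $t\ge\sqrt v+L/3$,

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_jT_j\Big)\ge t\Big)\le\frac{4\operatorname{tr}\Gamma}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
$$

**Lemma 1.** $\ \delta\le6\,\mathcal N_1e^{-1/(10a_n)}$.

*Proof.* If $\|P\|\le3/4$, then $Q\succeq1/4$ and $\delta=0$. Otherwise $\mathcal N_+\ge\mathcal N_1\ge\|P\|>3/4$. In this case the claimed bound exceeds one when $a_n>1/10$. We may therefore assume $a_n\le1/10$, which forces $n\ge8$.

With $T_j=P-z_j\otimes z_j$, we have

$$
M-\frac{z_1\otimes z_1}{n}=1-\frac Pn-\frac1n\sum_{j\ge2}T_j ,
$$

so $\Omega_1$ implies $\lambda_{\max}(\sum_{j\ge2}T_j)>n/2$. Moreover, $T_j\preceq1$ and $\mathbb E[T_j^2]\preceq\mathcal N_+P$. Take $L=1$, $\Gamma=n\mathcal N_+P$ and $t=n/2$. This choice is admissible because $\sqrt v\le n\sqrt{a_n}\le n/3$. It gives

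$$
\delta\le\frac{16}{3}\mathcal N_1\exp\Big(-\frac{n}{8\mathcal N_++4/3}\Big)\le6\,\mathcal N_1e^{-1/(10a_n)} .
$$

If $\mathcal H$ is infinite-dimensional, compress the $T_j$ and $\Gamma$ to the first $k$ vectors of an eigenbasis of $P$ that starts with a top eigenvector. The same bound holds for every $k$, and the events $\{\lambda_{\max}>n/2\}$ increase to the uncompressed event. ∎

### B.2 Collecting the terms

**Variance.** The ratio $(m-1)^2/m$ is at most $4(m-1)^2$ for $m\ge1/4$, and at most $1/m$ for $0<m<1/4$. Hence $W\preceq4\Delta^2+\mathbf 1_\Omega M^{-1}$. Since $\operatorname{tr}(PM^{-1})\le\operatorname{tr}(PQ^{-1})=\operatorname{tr}K$, inequality (7) gives

$$
\mathbb E\operatorname{tr}(PW)\le4a_n\mathcal N_2+\delta\operatorname{tr}K. \tag{10}
$$

**Bias.** Outside $\Omega$, we have $\|u\|^2\le16\|Gr\|^2$. To treat $\Omega$, let $y=w+u$ and $F=\frac1n\sum_if^*(X_i)^2$. By (8), the Cauchy–Schwarz inequality and $P_n\preceq M$,

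$$
\langle y,My\rangle=\frac1n\sum_if^*(X_i)\langle z_i,y\rangle\le F^{1/2}\langle y,My\rangle^{1/2}.
$$

Thus $\|y\|^2\le\kappa F$. As $\|w\|\le\|f^*\|$, it follows that $\|u\|^2\le2\kappa F+2\|f^*\|^2$. The independence of $\Omega_i$ and $X_i$ gives $\mathbb E[\mathbf 1_\Omega F]\le\delta\|f^*\|^2$, so

$$
\mathbb E\|u\|^2\le16a_n\mathcal S+4\kappa\delta\|f^*\|^2. \tag{11}
$$

Inserting (10) and (11) into Propositions 1 and 2, and using (5) and Lemma 1, proves (4).

**Relative form.** If $\|K\|\le1$, Theorem 2 gives the last claim with $C=12$. Otherwise $\mathcal N_1\ge1/2$ and $\mathcal N_2\ge1/4$. Since $\operatorname{tr}K\le\kappa\mathcal N_1$ and $\|f^*\|^2\le\kappa^2\mathcal S$, the last term of (4) is then at most

$$
192\,\kappa^3\mathcal N_1^2\,e^{-1/(10a_n)}A_n .
$$

Split the exponential into two factors $e^{-1/(20a_n)}$. The first is at most $20a_n$. By the condition on $n$, the second is at most $\kappa^{-3}(1+\mathcal N_1)^{-3}$. The last term of (4) is therefore at most $3840\,a_nA_n$. Together with the lower bound in (3), this proves the claim. ∎
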